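# The Limitations of Optimization from Samples that Determine the Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower bounds for optimizing a submodular function from samples work by withholding information: functions with very different optima agree on the data. What is left of these bounds when the data withholds nothing? We call a monotone submodular function on $n$ elements *rigid* if no other monotone submodular function has the same values on the singletons, the pairs and the ground set. With unbounded computation, $O(n^2\log n)$ samples suffice to recover a rigid function exactly, and hence to optimize it under any constraint.

We show that the classical lower bounds nevertheless persist for efficient algorithms. Our main result embeds a pseudorandom member of any efficiently computable family of monotone submodular functions in a rigid function on $n^{1+\epsilon}$ elements. The value oracle of the rigid function can be simulated, round for round, from the oracle of the original. As a consequence, on rigid functions the best ratio for efficient cardinality-constrained maximization from samples is $n^{-1/4+o(1)}$, over all choices of distribution. A constant ratio needs $\tilde\Omega(\log n)$ rounds of queries. With unrestricted queries, the best ratio is $1-1/e$, and the best factor for efficient recovery is $n^{1/2-o(1)}$. All four bounds match known algorithms. We assume only that $\mathsf{EXP}\not\subseteq\mathsf{P/poly}$, which is also necessary for these bounds to hold against circuits.

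## 1 Introduction

An objective function is often known only through data, and a decision has to be made from the values that were observed. Balkanski, Rubinstein and Singer [4] formalized this as *optimization from samples* (OPS) and proved that it can fail badly. For maximizing a monotone submodular function under a cardinality constraint, the best ratio from uniformly random feasible sets is $n^{-1/3+o(1)}$. The later version of their paper shows that the best possible distribution only raises this to $n^{-1/4+o(1)}$.

They trace the failure to a shortage of information, and they pair it with a positive result: a function that is *recoverable*, meaning that it can be learned everywhere from samples, can also be optimized from samples. This suggests a remedy, which is to collect data that pins the objective down. We ask whether the remedy works for algorithms with limited time.

**Example: a few values can determine all the others.** Suppose we know only that $f$ is monotone and submodular. If the value of the ground set is the sum of the values of the singletons, then $f$ must be additive. If every pair is worth as much as its better element, then $f$ must be unit-demand. In both cases $O(n^2)$ numbers and diminishing returns force all $2^n$ values. These are also the two classes that [4] optimizes from samples to arbitrary precision.

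### 1.1 Rigid Functions

We call a monotone submodular function *rigid* if its values on the singletons, the pairs and the ground set determine it among **all** monotone submodular functions. This is a very strong form of recoverability. Recovery is exact, it covers every set, and it uses no knowledge of a hypothesis class. On rigid functions there can be no information-theoretic lower bound.

*If the samples determine the function, can it be optimized efficiently?*

### 1.2 Our Results

Throughout this section we assume $\mathsf{EXP}\not\subseteq\mathsf{P/poly}$. Efficient algorithms are randomized polynomial-time algorithms or, more generally, polynomial-size circuits. Our main result converts lower bounds that rest on missing information into lower bounds for rigid functions.

**Theorem 1** (informal). *Let $\{f_w\}$ be an efficiently computable family of monotone submodular functions on $n$ elements. A pseudorandom $f_w$ extends to a rigid function $G$ on $n^{1+\epsilon}$ elements. Whatever an efficient algorithm achieves with value queries to $G$ can be achieved for a truly random $f_w$ with polynomially many value queries to $f_w$, in the same number of rounds.*

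The theorem does not depend on the task or on the number of rounds. For maximization it yields the following.

**Theorem 2.** *Consider maximizing a rigid function on $n$ elements under a cardinality constraint. For all constants $\epsilon>0$ and $r\ge1$, no efficient algorithm has expected ratio*

1. *$n^{-1/4+\epsilon}$ from samples of any distribution, or more generally $n^{-1/(2r+2)+\epsilon}$ with $r$ rounds of value queries;*
2. *$1/\log n$ with $\log n/(20\log\log n)$ rounds of value queries;*
3. *$1-1/e+\epsilon$ with unrestricted value queries.*

Each of these algorithms may see all the determining values in its first round, after which exponential time would suffice to find an exact optimum. So even the need for adaptivity can be purely computational. The exponent $1/4$ is attained in [4]. A ratio of $1-1/e-\epsilon$ is attained in $O(\log n)$ rounds [6, 14], and $1-1/e$ is attained by the greedy algorithm [21]. The exponent for $r$ rounds equals the one that Balkanski and Singer [7] proved for general submodular functions.

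The same transfer applies to recovery, where it matches the $O(\sqrt n\log n)$ algorithm of Goemans et al. [16].

**Theorem 3.** *For every constant $\epsilon>0$, no efficient algorithm with unrestricted value queries approximates every rigid function everywhere within a factor $n^{1/2-\epsilon}$.*

**Techniques.** We make the submodular inequalities carry out a long computation that generates $f_w$, so that the values on pairs force $f_w$. The transcript of this computation consists of values of the rigid function, so an algorithm could simply query it. It is not enough to store the transcript at a secret location, because the visible values must also force it to be there.

We therefore store it at the end of a long hidden path. A unit of flow enters the path at a public vertex, and conservation forces the computation to run where the flow exits. A second flow carries the edges of the path to that endpoint to be checked, which makes the path itself unique. The result has one solution, and an efficient algorithm sees only an initial segment of the path.

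The hard functions are artificial, and we do not claim that they are coverage functions.

### 1.3 Additional Related Work

The closest earlier work is by Dobzinski and Vondrák [13], who turn oracle lower bounds based on the symmetry gap into computational hardness for explicitly encoded functions. Feige [15] proved the $1-1/e$ threshold for explicit coverage functions. An explicit function can be evaluated at will, so such results give no bounds on samples or rounds. Balcan and Harvey [3] use cryptography to make their hard-to-learn functions efficiently computable on the support of the distribution. In none of these works is the function forced by a few of its values.

Positive results for OPS use bounded curvature [5] or richer samples [10]; see [23] for a recent discussion of learnability in this setting. Seshadhri and Vondrák [24] and Bhaskar and Kumar [9] study when given values have *some* submodular extension.

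Several of our ingredients are borrowed.

- Copying through a key (Section 3.1) is the polymatroid form of a one-time pad, or of a perspectivity in geometry. Related gadgets appear in undecidability proofs for conditional independence [19].
- Using the squares of two extra coordinates to hold data is reminiscent of a construction in [24].
- Our tableau follows standard simulations of machines by Datalog programs [11] and of circuits by linear programs [12].
- Hidden paths are classical in query complexity [1].
- The hard families in Sections 4 and 5 are adapted from [4, 7, 16, 20, 25].

The form of the main theorem is inspired by Higman's embedding theorem [17] and by simulation-based definitions of obfuscation [8].

## 2 The model

### 2.1 Preliminaries

**Submodularity.** A *polymatroid* is a monotone submodular function $g$ with $g(\emptyset)=0$. We write $g_A(B)=g(A\cup B)-g(A)$. A set $A$ *spans* $B$ if $g_A(B)=0$. Two sets are *equivalent* if each spans the other. We use three standard consequences of submodularity.

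- **(P1)** A set that spans several sets spans their union. If $A$ and $B$ are equivalent, then $g(A\cup C)=g(B\cup C)$ for all $C$.
- **(P2)** If the $B_i$ are disjoint and $g(\bigcup B_i)=\sum g(B_i)$, then $g(\bigcup A_i)=\sum g(A_i)$ whenever $A_i\subseteq B_i$.
- **(P3)** If $g(c)=g(\{c,a\})=g(\{c,a'\})=g(\{a,a'\})$, then $c$ is equivalent to $\{a,a'\}$.

A map $\phi$ from an index set $I$ to subsets of the ground set extends by $\phi(A)=\bigcup_{v\in A}\phi(v)$. Then $g\circ\phi$ is a polymatroid on $I$. In particular we may add a *name* for a set, which is a new element that stands for that set. If $c$ names the union of what $a$ and $a'$ stand for, the hypothesis of (P3) holds.

**Algorithms.** An algorithm has $r$ rounds if its queries in each round depend only on the answers from earlier rounds. We prove our bounds for circuits, against a distribution over functions that depends only on the size of the circuit. By averaging, we may fix the algorithm's coins and the sets that it samples. Samples from any distribution are thus a special case of one round.

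**Probability.** Logarithms are in base 2. Let $X$ be the size of the intersection of a fixed set with a uniformly random set of a given size, and let $\mu=\mathbf E X$. Then

$$\Pr[X\ge j]\le \mu^j/j!\qquad\text{and}\qquad \Pr[X=0]\le e^{-\mu}.\tag{1}$$

We use our complexity assumption only through the following result. It combines the hardness amplification of [2] with the Nisan–Wigderson generator [22], which remains secure when its seed is revealed [18].

**Theorem** ([2, 18, 22]). *Suppose $\mathsf{EXP}\not\subseteq\mathsf{P/poly}$. For all constants $\gamma>0$ and $c$ there are maps $\Gamma_n:\{0,1\}^{s}\to\{0,1\}^{n^c}$, with $s\le n^\gamma$ and uniformly computable in time $O(2^{n^\gamma})$, with the following property. For infinitely many $n$, no circuit of size $n^c$ distinguishes $(z,\Gamma_n(z))$, for uniform $z$, from a uniform string with advantage more than $n^{-c}$.*

### 2.2 Rigidity

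**Definition 1.** *A polymatroid on $V$ is* determined *by a family of sets if no other polymatroid on $V$ agrees with it on that family. It is* rigid *if it is determined by $V$ together with the sets of size at most two.*

**Proposition 1.** *Rigid functions can be recovered and optimized exactly, with high probability, from $O(n^2\log n)$ samples of one fixed distribution. If $\mathsf{EXP}\subseteq\mathsf{P/poly}$, then circuits of size polynomial in the length of the samples find an optimal set under a cardinality constraint and evaluate the function within $1\pm1/n^2$.*

*Proof.* Sample uniformly from the family in Definition 1. With high probability all its members appear. The function is then the only feasible point of a linear program with $2^n$ variables. Every bit of the required outputs is therefore computable in exponential time from the samples and the input. □

So for circuits, each lower bound in Theorems 2 and 3 is equivalent to $\mathsf{EXP}\not\subseteq\mathsf{P/poly}$.

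**Discussion about the model.** Two features of Definition 1 matter.

- Uniqueness is among all polymatroids. Within an artificial class, one could write an encrypted description of the function into the low-order digits of its values. Here the only available rule of inference is monotone submodularity.
- Some infeasible sample is necessary. Suppose $F$ is determined by feasible samples whose largest value is $v$. Then $\min\{F,v\}$ is a polymatroid with the same samples, so $F\le v$ and the best sample is optimal. For $k\ge 2$, Definition 1 uses at most one infeasible set.

## 3 Main Result: Lifting Lower Bounds to Rigid Functions

An *instance family* consists of nonzero polymatroids $f_w$ on $[n]$, indexed by the strings $w$ of some polynomial length. We require that $f_w(S)$ be computable in polynomial time and be an integer at most $2^{n^{o(1)}}$. Rational values with a common denominator are covered by scaling. When $w$ encodes uniformly random sets, we ignore the exponentially small error of sampling them from bits.

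**Theorem 4.** *Suppose $\mathsf{EXP}\not\subseteq\mathsf{P/poly}$. Fix an instance family, a constant $\eta\in(0,1)$ and an integer $c\ge2$, and let $m=\lceil n^{1+\eta}\rceil$. For infinitely many $n$ there are two distributions, each over a string and an oracle on subsets of $[m]$:*

- ***Real** $(w,G)$. The function $G$ is a polymatroid determined by the sets of size at most two. It equals $f_w$ on subsets of $[n]$, and $G([m])\le27f_w([n])$.*
- ***Ideal** $(w,\widetilde G)$. The string $w$ is uniform. There is a random string $\omega$, independent of $w$, such that $\omega$ and $S$ determine at most $n$ subsets of $[n]$, called the* probes *of $S$. The answer $\widetilde G(S)$ is a function of $\omega$, $S$ and the values of $f_w$ on these probes.*

*No circuit of size $n^c$ that reads $w$ and queries the oracle distinguishes the two with advantage more than $n^{-c}$.*

We first give a framework that turns identities between polymatroids into rigidity. We then express linear equations between large nonnegative tables as such identities. Finally we construct the tables. Only the last step of the proof, in Section 3.4, uses the complexity assumption. Throughout, $n$ is large and $b=\lceil n^{\eta/3}\rceil$.

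### 3.1 A Framework for Rigidity

Let $h_1,\dots,h_q$ be polymatroids on disjoint ordered sets $B_1,\dots,B_q$, called *blocks*. A *term* over an index set $I$ has the form $h_j(\phi(A))$, where $\phi$ maps elements of $I$ to subsets of $B_j$. An *identity* says that two sums of terms over $I$ are equal for all $A\subseteq I$. We always have $|B_j|$, $|I|$ and $\sum_v|\phi(v)|$ bounded by $O(n)$.

**Definition 2.** *A list of identities* presents *$(h_1,\dots,h_q)$ if this tuple satisfies them, and no other tuple of polymatroids satisfies them and has the same values on all prefixes of the blocks. The* size *is the number of blocks and terms. The* weight *is $\sum_jh_j(B_j)$ plus three times the sum of the left sides of the identities at $A=I$.*

**Lemma 1.** *Given a presentation of size $s$ and weight at most $R$, there is a polymatroid $G\le3R$ on $O(ns^2)$ elements that extends every $h_j$ and is determined by the sets of size at most two. Each $G(S)$ is a sum of $O(s)$ values $h_j(A)$, plus either $0$ or $2R$. This expression can be found in polynomial time from $S$ and the identities.*

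*Proof.* **Links.** A *link* consists of a block $Y$ and a map $\phi$ from $Y$ to sets of elements outside $Y$. A function $h$ satisfies the link if $h(A)=h(\phi(A))$ for all $A\subseteq Y$.

For every term, add a copy of its index set as a new block, and link it to $B_j$ by the map of the term. For every identity, add one more copy of its index set, with two links. The first sends $v$ to the set of its copies in the blocks of the left-hand terms. The second does the same for the right-hand terms.

Let $E$ be the union of all blocks. A direct sum of polymatroids on the blocks satisfies all links exactly when the identities hold and each new block carries its term or its sum. Let $h$ be the direct sum obtained from $(h_1,\dots,h_q)$. Then $h(E)$ is the weight, so $h\le R$.

**Keys.** Add an element $t$, called a *key*, for each link $(Y,\phi)$. Let $\phi_t$ extend $\phi$ to $E$ by fixing the elements outside $Y$. Let $V_0$ consist of $E$ and the keys. For $A\subseteq E$ and a set $\mathcal K$ of keys, define

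$$G_0(A\cup\mathcal K)=\begin{cases}h(A)&\text{if }\mathcal K=\emptyset,\\ h(\phi_t(A))+2R&\text{if }\mathcal K=\{t\},\\ h(E)+2R&\text{if }|\mathcal K|\ge2.\end{cases}$$

This function is monotone, and it is submodular in $A$ for each fixed $\mathcal K$.

Adding a first key $t$ does not increase the marginal value of any $a\in E$. Indeed, $Y$ is a direct summand and $h$ satisfies the link, so

$$\begin{aligned}
h_{\phi_t(A)}(a)&\le h_{A\setminus Y}(a)=h_A(a)&&\text{for }a\notin Y,\\
h_{\phi_t(A)}(\phi(a))&\le h_{\phi(A\cap Y)}(\phi(a))=h_{A\cap Y}(a)=h_A(a)&&\text{for }a\in Y.
\end{aligned}$$

With two or more keys these marginal values are zero.

It remains to check $G_0(S+t)+G_0(S+t')\ge G_0(S)+G_0(S+t+t')$ for distinct keys $t,t'\notin S$. If $S$ has no key, the left side is at least $4R$ and the right side is at most $4R$. If $S$ has a key, the three larger sets all have the maximum value. So $G_0$ is a polymatroid.

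**Uniqueness.** Consider the following sequences of elements:

- each block, the set $E$, and the set $V_0$;
- for each link with key $t$, the sequences $(Y,t)$ and $(E\setminus Y,t)$;
- for each link with key $t$ and each $y\in Y$, the sequence $(\phi(y),t,y)$.

Their total length is $O(ns^2)$. Let $g$ be a polymatroid that agrees with $G_0$ on all their prefixes and on all sets of size at most two.

By (P2), $g$ is a direct sum over the blocks on $E$. The sets $\{t,y\}$ and $\phi(y)+t$ have the same value as their union, so they are equivalent. Also $g((E\setminus Y)+t)=g(E\setminus Y)+g(t)$. By (P1) and (P2), every $A\subseteq E$ therefore satisfies

$$g(A+t)=g(\phi_t(A)+t)=g(\phi_t(A))+2R.\tag{2}$$

Since $g(Y+t)=g(Y)+g(t)$, we also have $g(A+t)=g(A)+2R$ for $A\subseteq Y$. So $g$ satisfies every link, and Definition 2 gives $g=h$ on $E$. Equation (2) now determines $g$ on sets with one key. Monotonicity determines it on the remaining sets, since $g(\{t,t'\})=g(V_0)$. Hence $g=G_0$.

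**Names.** Obtain $G$ from $G_0$ by naming every nonempty prefix of every sequence above. Let $g$ agree with $G$ on sets of size at most two. By (P3) and induction along each sequence, every name is equivalent under $g$ to the prefix it names. So $g$ agrees with $G_0$ on these prefixes, and hence on all subsets of $V_0$. By (P1), $g=G$. The expression for $G(S)$ is read off from the definitions. □

### 3.2 From Tables to Identities

A *table* is an unknown function $d:\{0,1\}^{a}\to\mathbb R_{\ge0}$. A *table system* is a list of equations. Each side of an equation is a sum of terms. A term is the constant $1$, or a table whose arguments are Boolean variables or constants, such as $d(x_2,0,x_1,x_1)$. An equation must hold for all values of its variables. All tables and equations have $O(n)$ arguments and variables, and we identify sets with bit strings.

**Lemma 2.** *Suppose a table system with $O(b)$ terms has exactly one solution. Suppose that all entries of the solution are at most $2^b$, and that one table $\varphi$ equals a nonzero integer-valued polymatroid $f$ on $[n]$. Then one can write down, in polynomial time, identities of size $O(b)$ that present a tuple containing $f$ with weight at most $9f([n])$. Each value $h_j(A)$ is computable in polynomial time from at most one table entry, whose position depends only on $j$ and $A$.*

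*Proof.* Let $a$ be the largest arity, let $Z=[a]\cup\{\alpha,\beta\}$, and let $\theta=2^{-2b}$. The tuple consists of the following functions, placed on disjoint copies of their ground sets:

- the function $\psi(A)=\theta2^b|A|(2|Z|-|A|)$ on $Z$;
- a one-element polymatroid of value $\theta$;
- the functions $U_i=2^{-i}f$ for $0\le i\le2b$;
- for each table $d$, of arity $a_d$, the function on $[a_d]\cup\{\alpha,\beta\}$ given by
$$D_d(A)=\psi(A\setminus\alpha)+\psi(A\setminus\beta)-\theta\, d(A\cap[a_d])\,\mathbf 1[\alpha,\beta\in A].$$

We check that $D_d$ is a polymatroid. The function $\psi$ has marginal values at least $\theta2^b$ and second differences $-2\theta2^b$. The subtracted quantity lies in $[0,\theta2^b]$. So $D_d$ is monotone, and its second difference is nonpositive for every pair of elements other than $\{\alpha,\beta\}$. For that pair the second difference is $-\theta d(x)\le0$.

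Write $\delta_d(A)$ for the expression $\psi(A\setminus\alpha)+\psi(A\setminus\beta)-D_d(A)$. We impose the following identities, moving negative terms to the other side.

1. The function $\psi$ is invariant under a transposition and a cycle that together generate all permutations of $Z$.
2. We have $\delta_d(A)=0$ for all $A\not\ni\alpha$, and for all $A\not\ni\beta$.
3. Each table equation gives an identity whose index set consists of its variables and an extra index $*$. A term with table $d$ becomes $\delta_d(\phi(A))$. Here $\phi$ sends a variable to the positions where it occurs, and sends $*$ to $\alpha$, $\beta$ and the positions holding the constant $1$. A term $1$ becomes the one-element polymatroid, with only $*$ mapped to its element.
4. We have $U_{2b}(A)=\delta_\varphi(\phi(A))$ for $A\subseteq[n]$, where $\phi(e)=\{e,\alpha,\beta\}$.
5. We have $U_i(A)=U_{i+1}(A)+U_{i+1}(A)$ for $i<2b$.

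Our tuple satisfies these. In particular, an identity of type 3 reads $0=0$ when $*\notin A$, and it is $\theta$ times the table equation when $*\in A$.

Conversely, take any polymatroids that satisfy the identities and have the right values on prefixes. The prefix values fix the one-element polymatroid and, by type 1, they fix $\psi$. Type 2 fixes $D_d$ on all sets that miss $\alpha$ or $\beta$. Define $d'(x)=\delta_d(x+\alpha+\beta)/\theta$. By type 2 and submodularity,

$$\theta d'(x)=D_d(x+\alpha)+D_d(x+\beta)-D_d(x)-D_d(x+\alpha+\beta)\ge0.$$

By type 3 the tables $d'$ solve the system, so $d'=d$. This fixes every $D_d$. Types 4 and 5 then fix every $U_i$.

The functions $U_i$ and the identities of type 5 contribute at most $(2+6)f([n])$ to the weight. Everything else contributes $O(b\,\theta2^bn^2)=o(1)$, and $f([n])\ge1$. □

### 3.3 Constructing the Tables

We use three abbreviations. Each costs $O(b)$ terms, and its auxiliary tables are determined by the other tables.

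- An inequality is an equation with a slack table.
- A sum over $q\in\{0,1\}^b$ is computed by tables of partial sums, indexed by prefixes of $q$. A special case is multiplication by $2^b$.
- An equation can be restricted to $p=0^b$, or to $p\ne0^b$, by substituting constants. It can refer to consecutive $b$-bit integers $i$ and $i+1$ through the $b$ patterns $(u01^j,u10^j)$. The pattern $(1^b,0^b)$ gives addition modulo $2^b$.

Fix a string $z$ of at most $b$ bits. Call a function $\chi$ with values in $\{0,\dots,2^b\}$ *computable from $z$* if a fixed Turing machine, given $(n,b,z)$ and an argument $\xi$, outputs $\chi(\xi)$ in time $O(2^{b/3})$. Strings $p\in\{0,1\}^b$ are called *vertices*.

The next lemma runs a copy of a computation at every vertex $p$, scaled by a number $\lambda(p)$. Where $\lambda(p)=0$, the copy is identically zero.

**Lemma 3.** *Let $\chi$ be computable from $z$, and let $\lambda(p)$ be a table. From $(n,b,z)$ one can construct in polynomial time new tables and equations, with $O(b)$ terms, that have exactly one solution for every choice of $\lambda\ge0$. Every new table has $p$ as an argument, and each of its entries is $\lambda(p)$ times an integer in $[0,2^b]$. One new table equals $\lambda(p)\chi(\xi)$.*

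*Proof.* Take a one-tape machine that reads a self-delimiting input $\zeta=(n,b,z,\xi,j)$, ignores whatever follows it on the tape, and decides whether $j<\chi(\xi)$. We may assume that it stays in nonnegative cells and halts at cell $0$ in fewer than $2^b$ steps. View it as a cellular automaton on $2^b$ cyclically arranged cells, with a finite alphabet and a local rule $\Delta$ of three arguments. Halting configurations stay fixed, and a symbol $\mathsf{acc}$ in cell $0$ marks acceptance. The automaton is defined for every $\zeta$, including malformed ones.

First we load the input. For $\sigma\in\{0,1\}$ and $i<2^b-1$, impose

$$I_\sigma(p,\zeta,0)=\lambda(p)\mathbf 1[\zeta_0=\sigma],\qquad I_\sigma(p,\zeta,i+1)=I_\sigma(p,\operatorname{rot}\zeta,i),$$

where $\operatorname{rot}$ is the cyclic left shift. The first condition is a pair of equations, one for each value of $\zeta_0$. These equations force $I_\sigma(p,\zeta,i)$ to be $\lambda(p)$ if bit $i$ of $\zeta\zeta\cdots$ is $\sigma$, and zero otherwise.

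Next, suppressing the arguments $p$ and $\zeta$, introduce tables $C_\sigma(\tau,i)$ for symbols and $W_{\sigma\sigma'\sigma''}(\tau,i)$ for triples of symbols. Set $C_\sigma(0,i)$ to $I_0$, $I_1$ or zero, according to $\sigma$ and to whether $i=0$, so that it describes this tape with the head at cell $0$. Require the three marginals of $W(\tau,i)$ to be $C(\tau,i-1)$, $C(\tau,i)$ and $C(\tau,i+1)$. For $\tau<2^b-1$, require

$$C_\rho(\tau+1,i)=\sum_{\Delta(\sigma,\sigma',\sigma'')=\rho}W_{\sigma\sigma'\sigma''}(\tau,i).$$

Suppose that at time $\tau$ each $C(\tau,i)$ puts mass $\lambda(p)$ on the true symbol and no mass elsewhere. Nonnegativity forces $W(\tau,i)$ to put mass $\lambda(p)$ on the true triple and no mass elsewhere. So the same statement holds at time $\tau+1$. This proves existence and uniqueness.

Finally, substitute $(n,b,z)$ as constants in $C_{\mathsf{acc}}(2^b-1,0)$ and sum over $j\in\{0,1\}^b$. The result is $\lambda(p)\chi(\xi)$. □

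A *path* is a sequence $P=(v_0,\dots,v_L)$ of distinct vertices with $v_0=0^b$ and $L\ge1$. Let $y^\star(p,q)$ indicate that $q$ follows $p$ on $P$. A *lookup* of a vertex returns its predecessor and successor on $P$, when they exist.

**Lemma 4.** *Let $f$ be a polymatroid on $[n]$, and let $P$ be a path. Suppose that $f$, $y^\star$ and the indicator of $v_L$ are computable from $z$. From $(n,b,z)$ one can construct in polynomial time a table system with $O(b)$ terms and the following properties.*

- ***Unique solution.** There is exactly one solution. Its entries are at most $2^b$, and one table $\varphi$ equals $f$.*
- ***Hidden endpoint.** The position of an entry specifies at most one subset of $[n]$ and at most two vertices. Unless one of these vertices is $v_L$, the entry is computable in polynomial time from the value of $f$ on the subset and lookups of the vertices.*

*Proof.* Introduce tables $\varphi(x)$, $\lambda(p)$ and $y(p,q)$, and apply Lemma 3 to each of the three computable functions. Impose

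$$\lambda(p)=\lambda(p)\mathbf 1[p=v_L],\tag{3}$$

$$\mathbf 1[p=v_0]+\sum_qy(q,p)=\lambda(p)+\sum_qy(p,q).\tag{4}$$

The right side of (3) is the output table of Lemma 3, evaluated at $\xi=p$.

For each of the two pairs $(d,d^\star)=(y,y^\star)$ and $(d,d^\star)=(\varphi,f)$, add a *carrier* table $\kappa(\xi,p,q)$, where $\xi$ ranges over the arguments of $d$. Impose

$$\mathbf 1[p=v_0]\,d(\xi)+\sum_q\kappa(\xi,q,p)=\lambda(p)d^\star(\xi)+\sum_q\kappa(\xi,p,q),\tag{5}$$

$$\kappa(\xi,p,q)\le2^by(p,q).\tag{6}$$

The product $\lambda(p)d^\star(\xi)$ is again an output table of Lemma 3.

Consider any solution. By (3), $\lambda$ vanishes away from $v_L$. Summing (4) over $p$ gives $\lambda(v_L)=1$. This determines all tables from Lemma 3. Summing (5) over $p$ gives $d=d^\star$, so $y=y^\star$ and $\varphi=f$. By (6), each carrier is supported on the edges of $P$. Applying (5) at $v_0,v_1,\dots$ in turn gives

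$$\kappa(\xi,p,q)=d^\star(\xi)\,y^\star(p,q).$$

These values do satisfy (3)–(6). All entries are at most $2^b$, including the partial sums, because each vertex has at most one predecessor and one successor.

For the second property, $\lambda$ and the tables from Lemma 3 vanish when $p\ne v_L$. The table $y$, its multiples and its partial sums are given by a lookup of $p$. A carrier, its partial sums and its slack need in addition the number $d^\star(\xi)$. That number is either $f(\xi)$ or is given by one more lookup. An entry of $\varphi$ is a value of $f$. □

### 3.4 Proof of Theorem 4

Let $L=n^{c+1}+1$. Take the generator $\Gamma_n$ from Section 2.1, with $\gamma=\eta/4$ and a sufficiently large exponent $c'$, and take one of the infinitely many $n$ for which it is secure. Read an initial segment of a long string as $(w,v_1,\dots,v_L)$. If $v_0,\dots,v_L$ are not distinct, replace them by the binary expansions of $0,\dots,L$. This defines $w$ and a path $P$.

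**The real distribution.** Choose $z$ uniformly, and read $(w,P)$ from $\Gamma_n(z)$. The hypotheses of Lemma 4 hold for $f_w$ and $P$. Apply Lemmas 4, 2 and 1, with $R=9f_w([n])$. We get a polymatroid on $O(nb^2)\le m$ elements. Pad it with elements of value zero to obtain $G$, which has all the required properties.

**The ideal distribution.** The three lemmas give a polynomial-time procedure for evaluating $G$. From $z$ and $S$ it lists $O(b)\le n$ probes, including $[n]$, and $O(b)\le n$ vertices. It then computes $G(S)$ from the values of the probes and lookups of the vertices, provided that no listed vertex is $v_L$. If one is, let the procedure answer zero and raise a *flag*.

This procedure makes sense for any triple $(z,w,P)$. Let $\widetilde G$ be the oracle it gives when $(w,P)$ is read from a uniform string independent of $z$, and let $\omega=(z,P)$.

**The flag is unlikely.** Run a circuit of size $n^c$ on the ideal distribution. It causes at most $L-1$ lookups, which we process one at a time. Let $v_1,\dots,v_L$ be the independent uniform vertices before any replacement.

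Consider a lazy run that keeps a revealed prefix of these vertices, initially $v_0$. A lookup of the last revealed vertex reveals the next one. A lookup of an earlier vertex is answered from the prefix. Any other vertex is reported to be off the path.

In the lazy run, each looked-up vertex is independent of the vertices not yet revealed. So, except with probability $2(L+1)^22^{-b}$, the $v_i$ are distinct and no lookup hits an unrevealed one. In that case the lazy run is the true run. It never reveals $v_L$, so it raises no flag.

**Conclusion.** Running the circuit with the evaluation procedure is a test of polynomial size on $z$ and the long string. The exponent of this polynomial does not depend on $c'$, which affects only the constants in Lemma 3. So we may choose $c'$ to exceed it.

Replacing the uniform string by $\Gamma_n(z)$ then changes the probability of acceptance, and the probability of a flag, by at most $n^{-c'}$ each. After this replacement, the procedure agrees with the real oracle until a flag is raised. The advantage is therefore at most $2n^{-c'}+2(L+1)^22^{-b}\le n^{-c}$. □

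## 4 Tight Bounds for Optimizing Rigid Functions

Theorem 4 transfers lower bounds for tasks on the original $n$ elements. Under a plain cardinality constraint the algorithm may also select the new elements, and some of them are very valuable. We first make them harmless.

### 4.1 Diluting the New Elements

Let $(w,G)$ be real, and write $f=f_w$. Fix $T\subseteq[n]$ and a power of two $K\ge2$. Take the direct sum of $K$ copies of $G/K$, and add two kinds of names.

- **Masks.** For each copy, add $m$ names for the whole copy.
- **Tree names.** For each $e\in T$ and each dyadic interval of at least two copies, add a name for the set of copies of $e$ in that interval.

Call the result $F$. It has $N=2Km+(K-1)|T|\le3Km$ elements. We index tree names by the rank of $e$ in $T$, so the ground set depends on $T$ only through its size. If $S^j\subseteq[m]$ is the part of copy $j$ that $S$ stands for, then

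$$F(S)=\frac1K\sum_{j=1}^KG(S^j).\tag{7}$$

Let $\pi(S)$ be the set of $e\in T$ that have a tree name in $S$.

**Lemma 5.** *The function $F$ is rigid. For each $A\subseteq T$, some set of $|A|$ elements has $F$-value $f(A)$. For every $S$,*

$$F(S)\le f(\pi(S))+27|S|\,f([n])/K.$$

*Proof.* Let $g$ agree with $F$ on the ground set and on sets of size at most two. Then $g=G/K$ on each copy. A mask spans every element of its copy and has the same value as the copy, so the two are equivalent. Each tree name is equivalent to the set it names, by (P3) and induction up the tree.

The union of the copies therefore has the value of the ground set, which is the sum of the values of the copies. By (P2), $g$ is their direct sum. By (P1), $g=F$.

The roots of the trees of $A$ have value $f(A)$. For the inequality, the tree names in $S$ are together worth at most $f(\pi(S))$, and every other element is worth at most $G([m])/K$. □

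### 4.2 Samples and Rounds

Dilution enlarges the ground set by a factor of order $K$, which would weaken the exponents. We recover this loss by relabeling the elements at random. This preserves rigidity, and it lets the masks neutralize the first round.

*Proof of Theorem 2, parts 1 and 2.* Let $k\ge2$ and $r$ satisfy $k^{2r}\le n/2$, and let $\ell=\lceil\log^5n\rceil$. The string $w$ encodes a uniformly random chain $[n]\supset T_1\supset\dots\supset T_r\supset T_{r+1}=O$, with $|T_i|=k^{2(r+1-i)}$ for $i\le r$ and $|O|=k$. For $1\le j\le r+1$, define

$$f^{(j)}(A)=\min\Big\{k,\ k|A\setminus T_1|+\frac{|A|}k+|A\cap T_j|+\sum_{i<j}\min\{|A\cap(T_i\setminus T_{i+1})|,\ell\}\Big\}.$$

The instance is $f=f^{(r+1)}$. It is a polymatroid whose values are multiples of $1/k$, and $f(O)=f([n])=k$. The function $f^{(j)}$ depends only on $T_1,\dots,T_j$. Moreover,

$$f^{(j)}(A)=f(A)\quad\text{if }A\not\subseteq T_1,\text{ or }|A|\ge k^2,\text{ or }|A\cap T_j|\le\ell.\tag{8}$$

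Apply Theorem 4 with a large $c$. Form $F$ with $T=T_1$ and $k^2\le K<2k^2$, and relabel its elements uniformly at random. Consider an efficient $r$-round algorithm that outputs a set $S$ of size at most $k$.

We first analyze the algorithm on the ideal distribution, where queries are answered by (7) with $\widetilde G$ in place of $G$. Define a *modified run* in which the probes of round $j$ are evaluated with $f^{(j)}$. We claim that it equals the ideal run except with probability $n^{-\omega(1)}$.

**The first round.** After relabeling, each query $Q$ is a uniformly random set of its size. There are two cases, and in each the conclusion holds except with probability $n^{-\omega(1)}$, by (1).

- Suppose $|Q|/N\ge(\log^2n)/m$. Then $Q$ contains a mask of every copy, so every $Q^j$ equals $[m]$.
- Suppose $|Q|/N<(\log^2n)/m$. Each copy is involved in $|T|\log K\le m\log n$ tree names. Then, for every copy, $Q$ contains at most $6\log^3n$ of these names.

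Let $\mathcal Q$ consist of $[m]$ and all sets $D\cup X$, where $D$ is the intersection of a first-round query with a copy and $X\subseteq[n]$ has at most $6\log^3n$ elements. In both cases every $Q^j$ lies in $\mathcal Q$.

The members of $\mathcal Q$ have $2^{O(\log^4n)}$ probes in total, and these probes are independent of $w$. A fixed set with more than $\ell$ elements lies inside $T_1$ with probability at most $2^{-\ell}$. By a union bound and (8), $f^{(1)}$ and $f$ agree on all these probes, except with probability $n^{-\omega(1)}$.

**Later rounds.** In the modified run, the polynomially many probes of round $j\ge2$ are determined by $\omega$, the relabeling and $T_1,\dots,T_{j-1}$. Given these, $T_j$ is a uniformly random $1/k^2$ fraction of $T_{j-1}$. By (1), a probe with fewer than $k^2$ elements meets $T_j$ in more than $\ell$ elements with probability at most $1/\ell!$. With (8), this proves the claim.

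**The output.** In the modified run, $\pi(S)$ is independent of $O$ given $T_1,\dots,T_r$. So $\mathbf E|\pi(S)\cap O|\le k\cdot k/k^2=1$. Since $\pi(S)\subseteq T_1$, the ideal run satisfies

$$\mathbf E f(\pi(S))\le2+r\ell+o(1).$$

A circuit that reads $w$ can run this experiment and accept with probability $f(\pi(S))/k$. By Theorem 4, the same bound holds on the real distribution. Lemma 5 then gives $\mathbf EF(S)\le r\ell+30$, while the optimum is at least $k$. So the expected ratio is $O(r\ell/k)$ on some rigid function with $N=O(k^2n^{1+\eta})$ elements.

For part 1, take $k=\lfloor(n/2)^{1/(2r)}\rfloor$. Then $N=O(k^{2r+2+2r\eta})$, and the ratio is $o(N^{-1/(2r+2)+\epsilon})$ when $\eta$ is small enough.

For part 2, take $k=\lceil\log^8n\rceil$, $r=\lfloor\log(n/2)/(2\log k)\rfloor$ and $\eta=1/10$. Then $N=n^{1.1+o(1)}$ and $r\ge\log N/(20\log\log N)$. The ratio is $O(1/\log^2n)=o(1/\log N)$. □

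### 4.3 Unrestricted Queries

*Proof of Theorem 2, part 3.* Let $k=\lceil\log^3n\rceil$, $\ell=\lceil\log n\rceil$ and $q=1-1/k$. Let $O$ be a uniformly random set of size $k$. Set $u(i)=q^i$ for $i\le\ell$, and $u(i)=q^\ell(1-(i-\ell)/k)$ for $\ell\le i\le k$. Define

$$f(A)=\min\big\{1-q^{k^2},\ 1-u(|A\cap O|)\,q^{|A\setminus O|}\big\}.$$

Both factors of the product are positive, decreasing and convex, so $f$ is a polymatroid. Its values are multiples of $k^{-k^2-k}$, so after scaling it is an instance family. Also $f(O)=1-o(1)$.

We have $f(A)=1-q^{\min\{|A|,k^2\}}$ whenever $|A|\ge k^2+k$ or $|A\cap O|\le\ell$. By (1), this holds for each fixed $A$ except with probability $n^{-\omega(1)}$.

Form $F$ with $T=[n]$ and $k^2\le K<2k^2$. On the ideal distribution, consider the run in which all probes are evaluated by this formula. It is independent of $O$. Except with probability $n^{-\omega(1)}$, it therefore equals the true run, and its output satisfies $f(\pi(S))\le1-q^k$.

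By Theorem 4, the real distribution has $\mathbf Ef(\pi(S))\le1-1/e+o(1)$. By Lemma 5, $F(S)$ exceeds $f(\pi(S))$ by at most $27/k$, and the optimum is at least $1-o(1)$. □

## 5 Recoverability

Recoverability in [4] asks for accuracy $1\pm1/n^2$, and Proposition 1 achieves perfect accuracy for rigid functions. We now show how far efficient recovery falls short of this. An algorithm *approximates $G$ everywhere within $\rho$* if, with probability at least $2/3$, it outputs a circuit $\widehat G$ with $\widehat G\le G\le\rho\widehat G$ on all sets.

*Proof of Theorem 3.* We may assume $\epsilon<1/2$. Let $k=\lfloor\sqrt n\rfloor$ and $\ell=\lceil\log^2n\rceil$. The string $w$ encodes a uniform bit $\sigma$ and a uniformly random set $O$ of size $k$. The instance is $f^\sigma$, where

$$f^0(A)=\min\{k,|A|\},\qquad f^1(A)=\min\big\{k,\ |A\setminus O|+\min\{|A\cap O|,\ell\}\big\}.$$

Apply Theorem 4 with $\eta=\epsilon$, so that $m^{1/2-\epsilon}<k/\ell$. Suppose an efficient algorithm approximates every rigid function on $m$ elements within $m^{1/2-\epsilon}$. Consider the circuit that runs it, guesses $\sigma=0$ exactly when $\widehat G(O)>\ell$, and accepts if the guess is right. Since $f^0(O)=k$ and $f^1(O)=\ell$, this circuit accepts the real distribution with probability at least $2/3$.

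The functions $f^0$ and $f^1$ agree on $A$ if $|A|\ge2k$ or $|A\cap O|\le\ell$. By (1), they disagree on a fixed set with probability at most $2^\ell/\ell!=n^{-\omega(1)}$. On the ideal distribution, the run with $\sigma=0$ is independent of $O$. So with probability $1-o(1)$ it equals the run with $\sigma=1$, and both lead to the same guess. The circuit then accepts with probability at most $1/2+o(1)$, which contradicts Theorem 4. □

Thus, in the worst case, knowing that the samples determine the function improves neither the exponent for efficient optimization from samples nor the exponent for efficient recovery.
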